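# Enforcing switching by convex penalties: constructions and lower bounds for the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking problems for the heat equation with several actuators and a squared $\ell^1$ control cost are considered. An arbitrarily small weighted $L^1$ term is shown to force the optimal control to use one actuator at a time, for every target. If the actuators have positive distance from the observation domain, the weights can be chosen so that targets of norm at most $\rho$ lead to $O(\log^2\rho)$ switches. In a one-dimensional example, this order can be improved only by convex penalties that assign the actuators to time slots in advance. If instead the actuator profiles are linearly independent on the observation domain, then every lower semicontinuous convex penalty that guarantees finitely many switches for all targets must make such an assignment, even if it is nonlocal in time.

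## 1 Introduction

A vector-valued control is called *perfectly switching* if at almost every time no two of its components are nonzero. We study such controls for the heat equation
$$y_t-\Delta y=\sum_{i=1}^N\chi_{\omega_i}u_i(t)\quad\text{in }(0,T)\times\Omega,\qquad y(0)=0,$$
on a bounded Lipschitz domain $\Omega$ with homogeneous Dirichlet or Neumann conditions. Here $N\ge2$, and the control domains $\omega_i\subset\Omega$ have positive measure. For an open observation domain $\omega_{\rm obs}\subset\Omega$, let
$$U=L^2(0,T;\mathbb R^N),\qquad Y=L^2(0,T;L^2(\omega_{\rm obs})),\qquad S:U\to Y,\quad Su=y|_{\omega_{\rm obs}}.$$
Given $\alpha>0$ and a target $y^d\in Y$, Clason, Rund, Kunisch and Barnard [8] proposed the problem
$$\min_{u\in U}\ J(u):=\frac12\|Su-y^d\|^2+\mathcal G(u),\qquad \mathcal G(u):=\frac\alpha2\int_0^T|u(t)|_1^2\,dt.\tag{P}$$
Its solutions are perfectly switching provided that, at almost every time, a single component of the adjoint variable has the largest modulus. This condition can fail, which is regarded in [8] as the price of convexity. Sufficient conditions for perfect switching and the number of switches are left there as open questions.

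We ask how far (P) can be improved without giving up convexity. We therefore consider
$$\min_{u\in U}\ J(u)+\mathcal R(u),\tag{P$_{\mathcal R}$}$$
where $\mathcal R:U\to(-\infty,\infty]$ is any proper, convex and lower semicontinuous functional that does not depend on the target. This covers sparsity terms, $H^1$ and total variation penalties, and closed convex control or state constraints.

The *number of switches* $\kappa(u)$ is the least number of points that divide $(0,T)$ into intervals on each of which all components of $u$ but one vanish almost everywhere. We set $\kappa(u)=\infty$ if there is no such division. Switching can be enforced trivially by allotting each actuator its own time slots. Accordingly, we say that $\mathcal R$ *fixes the schedule* if there is a measurable partition $E_1,\dots,E_N$ of $(0,T)$ such that every $v\in\operatorname{dom}\mathcal R$ satisfies $v_i=0$ almost everywhere outside $E_i$. No real-valued $\mathcal R$ does so.

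Our results are the following.

1. For every $\varepsilon>0$, there are explicit weights $0<b_i(t)\le\varepsilon$ for which the penalty $\sum_i\int b_i|u_i|$ yields perfect switching for all targets, all $\alpha$ and all geometries (Theorem 3.1).
2. If all $\omega_i$ have positive distance from $\omega_{\rm obs}$, as in the numerical example of [8], then smooth weights yield $\kappa\le C\log^2(2+\|y^d\|/\varepsilon)$ for all targets, with $C$ independent of $\alpha$ (Theorem 3.3).
3. If the $\chi_{\omega_i}$ are linearly independent on $\omega_{\rm obs}$, then every $\mathcal R$ that does not fix the schedule has a target with $\kappa=\infty$ (Theorem 4.1). This is the main result.
4. In a one-dimensional example with remote observation, no $\mathcal R$ improves the order $\log^2\|y^d\|$ without fixing the schedule (Theorem 5.2).

The work closest to our constructions concerns null controls. Zuazua [15] obtained switching null controls from the time analyticity of the adjoint state. Chaves-Silva, Ervedoza and Souza [4] extended this by inserting an oscillating weight into the dual functional, and we borrow from them the idea of excluding ties by a time-dependent weight. In a tracking problem, however, the adjoint equation has an arbitrary $L^2$ source, and analytic weights fail (Proposition 5.3). Our weights instead resemble Zahorski's smooth function that meets every analytic function in a finite set [14]. They act like the carrier signal in pulse-width modulation.

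Other approaches treat switching by nonconvex penalties and their relaxations [6, 7], by rounding a relaxed solution [11], or through the convex hull of the controls with a bounded number of switches [3]. For bang-bang boundary control with terminal observation, Christof [5] constructed a target that leads to infinitely many switches. That example concerns one cost functional, whereas Theorem 4.1 concerns all convex $\mathcal R$. A scalar precursor of our obstruction is the theorem that every continuous function agrees with some $C^1$ function on an uncountable set [1]. For nonlocal $\mathcal R$ there is no pointwise optimality condition to which such a result could be applied, and a different argument is needed.

Section 2 collects the required convex analysis. The weights are constructed in Section 3, and the main result is proved in Section 4. Section 5 addresses the sharpness of the constructions.

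## 2 Convex analysis framework

Set $\mathcal H=\mathcal G+\mathcal R$. Since $\mathcal R$ has a continuous affine minorant, $\mathcal H(u)\ge\frac\alpha4\|u\|^2-C$. Hence all minimization problems below have solutions.

We call $(z,u)\in Y\times U$ an *optimal pair* if $S^*z\in\partial\mathcal H(u)$. This holds exactly when $u$ solves (P$_{\mathcal R}$) for $y^d=Su+z$, which we call the target of the pair. The components of $S^*z$ are
$$(S^*z)_i(t)=\int_{\omega_i}W(t,x)\,dx,\qquad -W_t-\Delta W=\chi_{\omega_{\rm obs}}z,\quad W(T)=0.$$
By maximal regularity, $S^*z\in H^1(0,T;\mathbb R^N)$.

With an optimal pair we associate the Bregman distance
$$D_z(v):=\mathcal H(v)-\mathcal H(u)-\langle z,S(v-u)\rangle\ge0 .$$
Any two optimal pairs satisfy
$$D_z(u')+D_{z'}(u)=\langle z-z',S(u-u')\rangle.\tag{2.1}$$
Although $\mathcal G$ is not strictly convex, $D_z$ controls changes of amplitude and of sign. We write $x^\pm=\max\{\pm x,0\}$.

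**Proposition 2.1.** *For every optimal pair $(z,u)$ and every $v\in U$,*
$$D_z(v)\ge\frac\alpha2\int_0^T\big(|v|_1-|u|_1\big)^2dt+2\alpha\int_0^T(u_1v_1)^-dt.$$

*Proof.* Since $\mathcal G$ is continuous, the sum rule gives $\xi\in\partial\mathcal G(u)$ with $S^*z-\xi\in\partial\mathcal R(u)$. Hence $D_z(v)\ge\mathcal G(v)-\mathcal G(u)-\langle\xi,v-u\rangle$. Almost everywhere, $|\xi_i|\le\alpha|u|_1$, and $\xi_i=\alpha|u|_1\operatorname{sign}u_i$ where $u_i\ne0$. Therefore
$$\xi\cdot u=\alpha|u|_1^2,\qquad \xi\cdot v\le\alpha|u|_1|v|_1-2\alpha(u_1v_1)^-,$$
and the claim follows. ∎

**Proposition 2.2.** *The observation $Su$ of a solution of (P$_{\mathcal R}$) is determined by $y^d$. If $S$ is injective, then the solution $u(y^d)$ is unique, and the sets*
$$Y_K:=\{y^d\in Y:\kappa(u(y^d))\le K\},\qquad K\in\mathbb N,$$
*are closed. If in addition all solutions are perfectly switching, then $y^d\mapsto u(y^d)$ is continuous from $Y$ to $U$.*

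*Proof.* By (2.1) and Proposition 2.1, two optimal pairs satisfy
$$\|(Su+z)-(Su'+z')\|^2\ge\|S(u-u')\|^2+2\alpha\big\||u|_1-|u'|_1\big\|^2 .$$
This gives the uniqueness statements. For injective $S$, it also shows that convergence of the targets implies $u^k\rightharpoonup u$ in $U$ and $|u^k|_1\to|u|_1$ in $L^2$.

If $\kappa(u^k)\le K$, pass to a subsequence along which the dividing points converge and the order of the actuators is constant. This shows $\kappa(u)\le K$. If all controls are perfectly switching, then $\|u^k\|=\||u^k|_1\|\to\|u\|$, so the convergence is strong. ∎

**Proposition 2.3.** *If $\mathcal R$ does not fix the schedule, then $\operatorname{dom}\mathcal R$ contains a control that is not perfectly switching.*

*Proof.* Let $E_i$ be the essential union of the sets $\{v_i\ne0\}$ over $v\in\operatorname{dom}\mathcal R$. By assumption, two of the $E_i$ overlap in positive measure. Thus there are $v,v'\in\operatorname{dom}\mathcal R$ and $i\ne j$ with $v_iv_j'\not\equiv0$. If both $v$ and $v'$ are perfectly switching, then $(v+v')/2$ is not. ∎

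## 3 Weighted switching penalty

For bounded measurable weights $b_i\ge0$, let
$$\mathcal R_b(u)=\sum_{i=1}^N\int_0^Tb_i(t)|u_i(t)|\,dt .$$
Put $p=S^*z$ and $q_i=|p_i|-b_i$. The pair $(z,u)$ is optimal if and only if $u(t)$ maximizes $p(t)\cdot v-\sum_ib_i(t)|v_i|-\frac\alpha2|v|_1^2$ over $v\in\mathbb R^N$ for almost every $t$. This means that
$$\alpha|u|_1=\big(\max_jq_j\big)^+,\qquad u_ip_i\ge0,\qquad u_i=0\ \text{ if }q_i<\max_jq_j.\tag{3.1}$$
Away from the *ties*, that is, the times at which $q_i=q_j$ for some $i\ne j$, the vector $u(t)$ is thus determined by $p(t)$ and has at most one nonzero component. By Proposition 2.2, $p$ is determined by the target.

We take
$$b_i=\frac{\varepsilon i}{3N}(2+w)\tag{3.2}$$
with $\varepsilon>0$ and a continuous function $w$ satisfying $|w|\le1$, so that $0<b_i\le\varepsilon$. The added term changes the cost only slightly. Indeed, if $\bar u$ solves (P), then $\mathcal G(\bar u)\le J(0)$, and so every solution $u$ of the weighted problem satisfies
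$$J(u)\le J(\bar u)+\mathcal R_b(\bar u)\le\min J+\varepsilon\sqrt{T/\alpha}\,\|y^d\|.\tag{3.3}$$
Every tie is a zero of $w-f$ for one of the at most $2N(N-1)$ functions
$$f=\frac{3N(\pm p_i\pm p_j)}{\varepsilon(i-j)}-2,\qquad i>j.\tag{3.4}$$
We thus need a single $w$ that rarely meets any of these functions, whatever the target.

### 3.1 Perfect switching

Let
$$w(t)=\sum_{k\ge1}a_k\cos(\nu_kt),\qquad\nu_k=2^{k^2},\quad a_k=k!/\nu_k.\tag{3.5}$$
Then $|w|\le1$, and $w$ is Hölder continuous with every exponent less than one.

**Theorem 3.1.** *Let $\mathcal R=\mathcal R_b$ be given by (3.2) and (3.5). For all $\Omega$, $\omega_i$, $\omega_{\rm obs}$, $\alpha$ and $y^d$, the solution of (P$_{\mathcal R}$) is unique, perfectly switching, and satisfies (3.3).*

*Proof.* Each $f$ in (3.4) belongs to $H^1(0,T)$, and it suffices to show that $Z=\{w=f\}$ is a null set. Otherwise, there is a density point $t\in Z$ at which $f$ is differentiable. For $x\in[0,2\pi]$,
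$$\left|\frac{w(t+x/\nu_k)-w(t)}{a_k}-\big(\cos(\nu_kt+x)-\cos(\nu_kt)\big)\right|\le2\pi\sum_{l<k}\frac{l!}{k!}+2\sum_{l>k}\frac{a_l}{a_k},$$
and the right-hand side tends to zero. Moreover, $|f(t+x/\nu_k)-f(t)|/a_k=O(1/k!)$ uniformly in $x$.

The difference of cosines has modulus at least $1/2$ on a set of $x$ of measure at least $2\pi/3$. For large $k$ and all these $x$, we obtain $t+x/\nu_k\notin Z$. This contradicts the choice of $t$. ∎

### 3.2 Finitely many switches

We now assume that the observation is *remote*:
$$\operatorname{dist}(\omega_i,\omega_{\rm obs})\ge\delta>0\qquad\text{for all }i.\tag{R}$$
The adjoint variable then belongs to the Gevrey class of order two. We derive this standard fact, with constants, by Davies' method [9].

**Proposition 3.2.** *Under (R), the function $p=S^*z$ satisfies*
$$\|p_i^{(m)}\|_\infty\le\sqrt{T|\Omega|}\,\|z\|\,(12/\delta^2)^m(m!)^2\qquad\text{for all }m\ge0.$$

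*Proof.* The function $\Phi(\zeta)=(e^{\zeta\Delta}\chi_{\omega_i})|_{\omega_{\rm obs}}$ is holomorphic for $\operatorname{Re}\zeta>0$ with values in $L^2(\omega_{\rm obs})$. Write $\zeta=re^{\mathrm i\vartheta}$ and $y=e^{\zeta\Delta}\chi_{\omega_i}$, and let $d=\operatorname{dist}(\cdot,\omega_i)$. For $\mu>0$,
$$\frac12\frac{\partial}{\partial r}\int_\Omega e^{2\mu d}|y|^2\le\int_\Omega e^{2\mu d}\big(2\mu|y||\nabla y|-\cos\vartheta\,|\nabla y|^2\big)\le\frac{\mu^2}{\cos\vartheta}\int_\Omega e^{2\mu d}|y|^2 .$$
Gronwall's inequality and optimization in $\mu$ give
$$\|\Phi(\zeta)\|\le|\Omega|^{1/2}\exp\big(-\tfrac{\delta^2}4\operatorname{Re}\tfrac1\zeta\big).$$
For $\tau>0$, we have $\operatorname{Re}\frac1\zeta\ge\frac2{3\tau}$ on the circle $|\zeta-\tau|=\tau/2$. Cauchy's estimate and $e^{-x}\le m!/x^m$ therefore yield
$$\|\Phi^{(m)}(\tau)\|\le|\Omega|^{1/2}m!\,(2/\tau)^me^{-\delta^2/(6\tau)}\le|\Omega|^{1/2}(12/\delta^2)^m(m!)^2 .$$
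In particular, the extension of $\Phi$ by zero to $\tau\le0$ is smooth. It remains to differentiate $p_i(t)=\int_0^T\langle\Phi(s-t),z(s)\rangle\,ds$. ∎

We choose $w$ in the same Gevrey class, but with derivatives that eventually dominate those of $p$:
$$w(t)=\sum_{k\ge1}e^{-2n_k}\cos(\nu_kt),\qquad n_k=4^k,\quad\nu_k=250\,n_k^2/\delta^2.\tag{3.6}$$
Since $n^{2m}e^{-n}\le(2m)!$, we have $\|w^{(m)}\|_\infty\le(250/\delta^2)^m(2m)!$ for all $m\ge0$.

**Theorem 3.3.** *Assume (R), and let $\mathcal R=\mathcal R_b$ be given by (3.2) and (3.6). For all $\alpha$ and $y^d$, the solution $u$ of (P$_{\mathcal R}$) is unique, satisfies (3.3), and*
$$\kappa(u)\le N^2\Big(10+\frac{2600\,T}{\delta^2}\Big)\Lambda^2,\qquad\Lambda:=\max\Big\{1,\ \log\frac{24N\sqrt{T|\Omega|}\,\|y^d\|}{\varepsilon}\Big\}.$$

*Proof.* Comparison with the zero control gives $\|z\|\le\|y^d\|$. Choose $k$ with $\Lambda\le n_k\le4\Lambda$, write $n=n_k$ and $\nu=\nu_k$, and let $m\in\{n,n+1\}$. We have $m!\le n^m$ and $12/250<e^{-3}$. By Proposition 3.2, each $f$ in (3.4) thus satisfies
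$$\|f^{(m)}\|_\infty\le\tfrac14e^{\Lambda}(12n^2/\delta^2)^m\le\tfrac14e^{-2n}\nu^m .$$
For $l\ne k$, put $x=4^{l-k}$. The $m$-th derivative of the $l$-th term of (3.6) is bounded by $e^{-2n}\nu^m$ times
$$x^{2m}e^{-2n(x-1)}\le\max\{1,x^2\}\,(xe^{1-x})^8 .$$
These factors sum to at most $\sum_{j\ge1}\big((e/4^j)^8+4^{10j}e^{8-8\cdot4^j}\big)<\frac14$.

Since $n$ is divisible by four, $g=(w-f)^{(n)}/(e^{-2n}\nu^n)$ consequently satisfies
$$|g(t)-\cos\nu t|\le\tfrac12,\qquad|g'(t)/\nu+\sin\nu t|\le\tfrac12 .$$
All zeros of $g$ lie in the intervals where $|\cos\nu t|\le\frac12$, and $g$ is strictly monotone on each of them. So $g$ has at most $\nu T/\pi+1$ zeros in $[0,T]$. By Rolle's theorem, the number of zeros of $w-f$ is at most
$$n+1+\nu T/\pi\le(5+1300\,T/\delta^2)\Lambda^2 .$$
There are fewer than $2N^2$ functions $f$. Between consecutive ties, the index maximizing $q_i$ is constant, and (3.1) gives the claim. ∎

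**Remark 3.4.** The weights do not complicate the Moreau–Yosida regularization of [8]. The regularized control maximizes $p\cdot v-\sum_ib_i|v_i|-\frac\alpha2|v|_1^2-\frac\gamma2|v|_2^2$ pointwise. It is therefore obtained by applying the map $h_\gamma$ of [8] to the vector with components $\operatorname{sign}(p_i)(|p_i|-b_i)^+$.

## 4 Direct observation

We now assume that the observation is *direct*:
$$\chi_{\omega_1},\dots,\chi_{\omega_N}\ \text{ are linearly independent in }L^2(\omega_{\rm obs}).\tag{D}$$
This holds, for example, for disjoint control domains and $\omega_{\rm obs}=\Omega$. Under (D), there are $\psi_i\in C_c^\infty(\omega_{\rm obs})$ with $\int_{\omega_j}\psi_i=\delta_{ij}$. For $\varphi\in H_0^1(0,T)$, the adjoint state $W=\varphi\psi_i$ gives
$$S^*(-\varphi'\psi_i-\varphi\Delta\psi_i)=\varphi e_i,\qquad\text{and hence}\qquad\Big|\int_0^T\varphi u_i\,dt\Big|\le C\|\varphi\|_{H^1}\|Su\|,\tag{4.1}$$
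where $e_i$ is the $i$-th unit vector. In particular, $S$ is injective.

**Theorem 4.1.** *Assume (D), let $\alpha>0$, and let $\mathcal R$ be proper, convex and lower semicontinuous. If the solution $u$ of (P$_{\mathcal R}$) satisfies $\kappa(u)<\infty$ for every $y^d\in Y$, then $\mathcal R$ fixes the schedule.*

No bound on $\kappa$ is assumed, not even a local one. The idea of the proof is as follows. Unless the schedule is fixed, some optimal control has a switch that can be moved by $r$ at a cost $O(r^2)$. A change of actuator on an interval of length $r$ is visible in the observation at the larger order $r^{3/2}$. A small change of the target can therefore force the optimal control to imitate a mixture of actuators on that interval. This takes many switches, one of which can again be moved.

For the rest of this section we assume that $\kappa(u)<\infty$ for all optimal pairs. In particular, all optimal controls are perfectly switching.

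### 4.1 Paths of optimal pairs

We use a parametric version of the approximation of almost optimal points by optimal ones, in the spirit of Brøndsted and Rockafellar [2]. Let $(z,u)$ be an optimal pair, let $v\in U$ satisfy $D_z(v)\le\theta<\infty$, and let $\lambda>0$. For $s\in[0,1]$, define
$$\begin{aligned}v^s&=u+s(v-u),\\ u^s&=\operatorname*{arg\,min}_{\tilde u\in U}\ D_z(\tilde u)+\tfrac\lambda2\|S(\tilde u-v^s)\|^2,\\ z^s&=z+\lambda S(v^s-u^s).\end{aligned}\tag{4.2}$$
The optimality condition for $u^s$ says that $(z^s,u^s)$ is an optimal pair. Moreover, $(z^0,u^0)=(z,u)$.

**Proposition 4.2.** *The path (4.2) has the following properties.*

*(i) $D_z(u^s)+\frac\lambda2\|S(u^s-v^s)\|^2\le\theta$.*

*(ii) The map $s\mapsto u^s$ is continuous into $U$, and $D_{z^s}(u^{s'})\le L|s-s'|^2$ with a constant $L$ depending on the path.*

*(iii) There are $h\ge0$ with $\|h\|_{L^2}^2\le4\theta/\alpha$ and representatives $a(s,\cdot)$ of $|u^s|_1$ such that*
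$$|a(s,t)-a(s',t)|\le h(t)|s-s'|^{1/2}\qquad\text{for all }t\in(0,T),\ s,s'\in[0,\tfrac34].$$

*Proof.* Claim (i) follows by comparison with $v^s$, since $D_z(v^s)\le s\theta$.

For $s<s'$, put $\Pi=\langle z^{s'}-z^s,S(u^{s'}-u^s)\rangle$, which is nonnegative by (2.1). We have
$$(z^{s'}-z^s)+\lambda S(u^{s'}-u^s)=\lambda(s'-s)S(v-u).\tag{4.3}$$
Taking squared norms shows that $z^s$ and $Su^s$ are Lipschitz in $s$ and that $\Pi\le L|s-s'|^2$. Now (ii) follows from (2.1) and Proposition 2.2.

Let $m(s)=\langle z^s-z,S(v-u)\rangle$. Testing (4.3) with $z^{s'}-z^s$ and using (2.1) and Proposition 2.1 gives
$$\alpha\big\||u^{s'}|_1-|u^s|_1\big\|^2\le\Pi\le(s'-s)\big(m(s')-m(s)\big).$$
Thus $s\mapsto|u^s|_1$ is Lipschitz into $L^2(0,T)$, and its derivative $\dot a$ satisfies $\alpha\|\dot a(s,\cdot)\|^2\le m'(s)$ almost everywhere. Furthermore, $m(0)=0$. Since $v-u^s=(1-s)(v-u)+(v^s-u^s)$, we also have
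$$0\le D_{z^s}(v)=D_z(v)-D_z(u^s)-\langle z^s-z,S(v-u^s)\rangle\le\theta-(1-s)m(s).$$
Hence $m(\frac34)\le4\theta$. After modification on a null set of times, (iii) holds with
$$a(s,t)=|u(t)|_1+\int_0^s\dot a(\sigma,t)\,d\sigma,\qquad h(t)=\|\dot a(\cdot,t)\|_{L^2(0,3/4)}.\qquad∎$$

### 4.2 Mobile switches

We call an optimal pair $(z,u)$ *mobile* if there are a number $\beta\ne0$ and, for all small $r>0$, intervals $I_r\subset(0,T)$ of length $r$ and controls $v^{(r)}$ such that, as $r\to0$,
$$\int_{I_r}|u-\beta e_1|_1^2\,dt=o(r),\qquad\int_{I_r}|v^{(r)}_1|^2\,dt=o(r),\qquad D_z(v^{(r)})=O(r^2),\qquad v^{(r)}\to u\text{ in }U.\tag{4.4}$$
Such a pair occurs whenever the first actuator is exchanged for another along a path while the amplitude stays positive.

**Proposition 4.3.** *Consider a path (4.2), and let $0\le s_0<s_1\le\frac34$. Suppose that on a set of positive measure, $|u|_1>h$ holds and exactly one of $u_1^{s_0}$ and $u_1^{s_1}$ vanishes. Then $(z^s,u^s)$ is mobile for some $s\in[s_0,s_1]$.*

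*Proof.* Choose $c>0$ and a subset $A$ of the given set with $|A|>0$ on which $a(0,\cdot)-h\ge c$. By Proposition 4.2(iii), $a(s,\cdot)\ge c$ on $A$ for all $s\in[s_0,s_1]$.

*Step 1: a switch that moves continuously.* The nondecreasing map $\mu(t)=|A\cap(0,t)|$ transports Lebesgue measure on $A$ to Lebesgue measure on $(0,|A|)$. Since $\kappa(u^s)<\infty$ and $u^s\ne0$ on $A$, there is a step function $g_s:(0,|A|)\to\{0,1\}$ with
$$\chi_{\{u_1^s\ne0\}}=g_s\circ\mu\qquad\text{almost everywhere on }A.$$
We have $c^2\|g_s-g_{s'}\|_{L^1}\le\|u^s-u^{s'}\|^2$. So $s\mapsto g_s$ is continuous into $L^1$, and it is not constant. The number $n(s)$ of jumps of $g_s$ is finite and lower semicontinuous in $s$.

Let $P$ be the set of parameters in $[s_0,s_1]$ at which $s\mapsto g_s$ is not locally constant. It is closed and nonempty. By Baire's theorem, there is a relatively open interval $\Sigma\subset[s_0,s_1]$ meeting $P$ such that $n$ is bounded on $\Sigma\cap P$. On each component of $\Sigma\setminus P$, the map $s\mapsto g_s$ is constant and equals its value at an endpoint belonging to $\Sigma\cap P$. Hence $n$ attains its maximum over $\Sigma$ at some $\bar s\in\Sigma\cap P$.

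By lower semicontinuity, $n$ is constant near $\bar s$. There, continuity in $L^1$ implies that the jump points depend continuously on $s$ and that the order of the values $0$ and $1$ is fixed. Since $\bar s\in P$, some jump point $\tau(s)$ is nonconstant in every neighborhood of $\bar s$.

Restrict $s$ to an interval around $\bar s$ so small that a fixed open interval contains $\tau(s)$ and no other jump of $g_s$. We assume that $g_s=1$ to the left of $\tau(s)$ and $g_s=0$ to its right. The other case follows by exchanging left and right below.

*Step 2: parametrization by the position of the switch.* Choose parameters $\sigma_0,\sigma_1$ in this interval with $\tau(\sigma_0)<\tau(\sigma_1)$, and set
$$I=\{t\in(0,T):\tau(\sigma_0)<\mu(t)<\tau(\sigma_1)\}.$$
This is an open interval with $|A\cap I|>0$. For $t\in I$, let $\sigma(t)$ be the solution of $\tau(\sigma)=\mu(t)$ between $\sigma_0$ and $\sigma_1$ that is closest to $\sigma_1$. By the intermediate value theorem, $\sigma$ is monotone, and $\tau(s)\ge\mu(t)$ for all $s$ between $\sigma(t)$ and $\sigma_1$. For these $s$ we have, almost everywhere,
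$$|u_1^s|=a(s,\cdot)\ge c\ \text{ on }A\cap I\cap(0,t),\qquad u_1^{\sigma(t)}=0\ \text{ on }A\cap I\cap(t,T).\tag{4.5}$$

Let $s,s'$ be two such parameters. By Propositions 2.1 and 4.2(ii), the subset of $A\cap I\cap(0,t)$ where $u_1^s$ and $u_1^{s'}$ have opposite signs has measure at most $L|s-s'|^2/(2\alpha c^2)$. Divide the interval between $\sigma(t)$ and $\sigma_1$ into $M$ equal steps, add these bounds, and let $M\to\infty$. This gives
$$\operatorname{sign}u_1^{\sigma(t)}=\operatorname{sign}u_1^{\sigma_1}\qquad\text{almost everywhere on }A\cap I\cap(0,t).\tag{4.6}$$

*Step 3: choice of the pair.* Choose $\iota\in\{-1,1\}$ such that $A'=\{t\in A\cap I:\iota u_1^{\sigma_1}(t)>0\}$ has positive measure. Almost every $t_*\in A'$ is

- a density point of $A'$,
- a point of differentiability of the monotone function $\sigma$, and
- an $L^2$-Lebesgue point of $h$ and of $a(s,\cdot)$ for all rational $s\in[0,\frac34]$.

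Fix such a point. By Proposition 4.2(iii), it is an $L^2$-Lebesgue point of $a(s,\cdot)$ for every $s\in[0,\frac34]$. Set
$$s_*=\sigma(t_*),\qquad\beta=\iota\,a(s_*,t_*),\qquad I_r=(t_*-r,t_*),\qquad v^{(r)}=u^{\sigma(t_*-r)}.$$
On $I_r\cap A'$, (4.5) and (4.6) give $u^{s_*}=\iota\,a(s_*,\cdot)e_1$ and $v_1^{(r)}=0$. The set $I_r\setminus A'$ has measure $o(r)$. On it both controls are bounded by $a(s_*,\cdot)+h$, and the square of this function has integral $o(r)$ over $I_r\setminus A'$.

This proves the first two conditions in (4.4) for $(z^{s_*},u^{s_*})$. The other two follow from Proposition 4.2(ii), because $\sigma(t_*-r)-s_*=O(r)$. ∎

**Proposition 4.4.** *If some $v\in\operatorname{dom}\mathcal R$ satisfies $v_1v_2\not\equiv0$, then a mobile pair exists.*

*Proof.* Let $\tilde u^k$ minimize $\mathcal H+\frac k2\|S(\cdot-v)\|^2$, and put $\tilde z^k=kS(v-\tilde u^k)$. Then $(\tilde z^k,\tilde u^k)$ is an optimal pair. Comparison with $v$ shows that $\tilde u^k$ is bounded and that $S\tilde u^k\to Sv$, so $\tilde u^k\rightharpoonup v$. By weak lower semicontinuity,
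$$0\le D_{\tilde z^k}(v)\le\mathcal H(v)-\mathcal H(\tilde u^k)\to0 .$$
For any $\theta\in(0,1]$ we can thus choose an optimal pair $(z,u)$ with $D_z(v)\le\theta$ and form the path (4.2). By Propositions 2.1 and 4.2(i), the control $u^{1/2}$ is bounded in $U$ independently of $\theta$ and $\lambda$, and $u^{1/2}\rightharpoonup(u+v)/2$ as $\lambda\to\infty$.

Fix $c>0$ and a set $B$ of positive measure on which $|v_1|,|v_2|\ge c$. Define $f\in U$ by
$$f=\operatorname{sign}(v_2)e_2\ \text{ on }B\cap\{u_1\ne0\},\qquad f=\operatorname{sign}(v_1)e_1\ \text{ on }B\cap\{u_1=0\},$$
and $f=0$ elsewhere. Then $\langle f,u\rangle=0$ and $\langle f,v\rangle\ge c|B|$. Hence $\langle f,u^{1/2}\rangle\ge c|B|/3$ for large $\lambda$.

The product $f\cdot u^{1/2}$ vanishes outside the set $B'\subset B$ where exactly one of $u_1$ and $u_1^{1/2}$ is zero. By the Cauchy–Schwarz inequality, $|B'|$ therefore has a positive lower bound independent of $\theta$.

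On $B\cap\{|u|_1\le h\}$, we have $2c\le h+\big||v|_1-|u|_1\big|$. By Propositions 2.1 and 4.2(iii), this set has measure $O(\theta)$, uniformly in $\lambda$. For small $\theta$ and large $\lambda$, Proposition 4.3 thus applies with $s_0=0$ and $s_1=\frac12$. ∎

### 4.3 Multiplication of switches

**Proposition 4.5.** *The target of a mobile pair is the limit of the targets of a sequence of mobile pairs whose numbers of switches tend to infinity.*

*Proof.* Let $(z,u)$ satisfy (4.4). We take $\beta>0$, since the other case differs only in signs. For each small $r$, form the path (4.2) with
$$v=v^{(r)},\qquad\theta=Cr^2,\qquad\lambda=r^{-3/2}.$$
Its dependence on $r$ is suppressed in the notation. By Proposition 4.2(i), we have uniformly in $s$
$$\|S(u^s-v^s)\|=O(r^{7/4}),\qquad\|z^s-z\|=O(r^{1/4}).\tag{4.7}$$
Since $v^{(r)}\to u$, the targets $Su^s+z^s$ converge to $Su+z$ uniformly in $s$.

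A hat denotes restriction to $I_r$ followed by the affine change of variables onto $(0,1)$. Let $\chi^s$ be the characteristic function of $\{\hat u_1^s\ne0\}$. We claim that along any sequence with $r\to0$ and $s\to\bar s$,
$$|\hat u^s|_1\to\beta\ \text{ in }L^2(0,1),\qquad\chi^s\overset{*}{\rightharpoonup}1-\bar s\ \text{ in }L^\infty(0,1).\tag{4.8}$$
By (4.4), $\hat u\to\beta e_1$ and $\hat v_1^s\to(1-\bar s)\beta$ in $L^2$. Since $D_z(u^s)=O(r^2)$, Proposition 2.1 gives
$$\int_0^1\big(|\hat u^s|_1-|\hat u|_1\big)^2+\int_0^1(\hat u_1\hat u_1^s)^-=O(r).$$
This proves the first limit in (4.8) and shows that $(\hat u_1^s)^-\to0$ in $L^1$. As $u^s$ is perfectly switching, $|\hat u_1^s|=\chi^s|\hat u^s|_1$. It follows that $\hat u_1^s-\beta\chi^s\to0$ in $L^1$.

A test function $\varphi\in C_c^\infty(0,1)$, transported to $I_r$, has $H^1$ norm $O(r^{-1/2})$. By (4.1) and (4.7),
$$\Big|\int_0^1\varphi\,(\hat u_1^s-\hat v_1^s)\Big|=O\big(r^{-1}\,r^{-1/2}\,r^{7/4}\big)=O(r^{1/4}).$$
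This proves the second limit in (4.8).

Apply (4.8) with $s=\frac14$ and $s=\frac34$. The set where $u_1^{1/4}\ne0$ and $u_1^{3/4}=0$ fills at least the fraction $\frac12-o(1)$ of $I_r$. On the other hand, $\|\hat h\|^2_{L^2}=O(r)$, so $|u|_1>h$ holds on all of $I_r$ except a fraction $o(1)$. For small $r$, Proposition 4.3 therefore provides $s(r)\in[\frac14,\frac34]$ for which $(z^{s(r)},u^{s(r)})$ is mobile.

Choose a sequence $r\to0$ along which $s(r)$ converges, and apply (4.8) once more. Every fixed subinterval of $(0,1)$ eventually contains a set of positive measure on which the first component of $\hat u^{s(r)}$ is nonzero, and another on which a different component is nonzero. It then contains a switch. Since we may take arbitrarily many disjoint subintervals, $\kappa(u^{s(r)})\to\infty$. ∎

*Proof of Theorem 4.1.* Suppose that $\mathcal R$ does not fix the schedule. By Propositions 2.3 and 4.4, after renumbering the actuators, a mobile pair exists. Let $Z\ne\emptyset$ be the closure in $Y$ of the set of targets of mobile pairs.

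The closed sets $Y_K$ from Proposition 2.2 cover $Z$. By Baire's theorem, one of them contains a nonempty relatively open subset of $Z$. This subset contains the target of a mobile pair. By Proposition 4.5, it then also contains targets with arbitrarily many switches, which is a contradiction. ∎

**Remark 4.6.** Under (D), the penalty of Theorem 3.1 must therefore produce, for some target, a perfectly switching control with infinitely many switches. Adding a real-valued convex term to suppress this behavior cannot help: for some target, either infinitely many switches remain or perfect switching is lost.

## 5 Sharpness of the constructions

To show that Theorem 3.3 cannot be improved in general, we consider the example
$$N=2,\qquad\Omega=(0,5),\qquad\omega_1=(0,1),\qquad\omega_{\rm obs}=(2,3),\qquad\omega_2=(4,5)\tag{E}$$
with Neumann conditions. It satisfies (R) with $\delta=1$. We replace (4.1) by the following statement, which rests on the power series known from flatness-based control [12].

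**Proposition 5.1.** *In (E), let $i\in\{1,2\}$ and let $\varphi\in C_c^\infty(0,T)$ satisfy*
$$[\varphi]:=\sum_{m\ge0}\frac{16^m}{(2m)!}\|\varphi^{(m)}\|_{L^2}<\infty .$$
*Then $\varphi e_i=S^*z$ for some $z\in Y$ with $\|z\|\le C[\varphi]$. In particular, $S$ is injective.*

*Proof.* By symmetry, let $i=1$. Put $X=\sum_{k\ge1}X_k/(\pi k)^2$ with independent exponential random variables $X_k$ of mean one, and let $\psi(t)=\mathbb E\,\varphi(t+X)$. Then $\psi=0$ for $t\ge T$, and $\|\psi^{(m)}\|_{L^2(\mathbb R)}\le\|\varphi^{(m)}\|_{L^2}$. By the product formula for the sine, the Fourier transforms satisfy
$$\mathcal F\varphi(\xi)=\mathcal F\psi(\xi)\prod_{k\ge1}\Big(1-\frac{\mathrm i\xi}{\pi^2k^2}\Big)=\mathcal F\psi(\xi)\sum_{m\ge0}\frac{(-\mathrm i\xi)^m}{(2m+1)!}.\tag{5.1}$$
The series
$$W(t,x)=\sum_{m\ge0}(-1)^m\psi^{(m)}(t)\frac{x^{2m}}{(2m)!}$$
converges in $L^2(\mathbb R)$, together with its derivatives, uniformly for $x\in[0,3]$. It satisfies $W_t+W_{xx}=0$, $W_x(t,0)=0$ and $W(T,\cdot)=0$. By (5.1), $\int_0^1W\,dx=\varphi$.

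Let $\zeta$ be smooth with $\zeta=1$ on $[0,2]$ and $\zeta=0$ on $[3,5]$. Then $\zeta W$ is the adjoint state for $z=-2\zeta'W_x-\zeta''W$, which has the required properties. Injectivity follows because compactly supported functions of Gevrey order $\frac32$ are admissible and dense in $L^2(0,T)$. ∎

**Theorem 5.2.** *In (E), let $\alpha>0$, and let $\mathcal R$ be a proper, convex and lower semicontinuous functional that does not fix the schedule. Then there is $c=c(\alpha,T,\mathcal R)>0$ such that for every sufficiently large $\rho$, some target with $\|y^d\|\le\rho$ has an optimal control $u$ with $\kappa(u)\ge c\log^2\rho$.*

*Proof.* By Proposition 2.3, there is $v\in\operatorname{dom}\mathcal R$ with $v_1v_2\not\equiv0$. For $\lambda\ge1$, let $u$ minimize $\mathcal H+\frac\lambda2\|S(\cdot-v)\|^2$. Comparison with $v$ gives
$$\|u\|\le C,\qquad\|S(u-v)\|\le C\lambda^{-1/2}.$$
The pair $(\lambda S(v-u),u)$ is optimal, and its target has norm at most $C\lambda^{1/2}$. It thus suffices to show that $K:=\kappa(u)+1\ge c\log^2\lambda$ for large $\lambda$. We may assume $K<\infty$.

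Fix $\eta\in C_c^\infty(0,T)$ of Gevrey order $\frac32$ and $c_0,\ell>0$ such that $|\eta v_1|,|\eta v_2|\ge c_0$ on a set of measure $3\ell$. Let $\phi$ be a real, even Schwartz function with integral one whose Fourier transform is supported in $[-1,1]$, and put $\phi_\nu=\nu\phi(\nu\,\cdot)$.

For $f\in L^2(\mathbb R)$, we have $\|(\phi_\nu*f)^{(m)}\|\le C\nu^m\|f\|$. Leibniz' rule and $\binom mj\le\binom{2m}{2j}$ give
$$[\eta\,(\phi_\nu*f)]\le C\|f\|\sum_{j\ge0}\frac{16^j\|\eta^{(j)}\|_\infty}{(2j)!}\sum_{l\ge0}\frac{(16\nu)^l}{(2l)!}\le Ce^{4\sqrt\nu}\|f\|.$$
By Proposition 5.1 and duality,
$$\|\phi_\nu*(\eta(u_i-v_i))\|_{L^2(\mathbb R)}\le Ce^{4\sqrt\nu}\lambda^{-1/2}.\tag{5.2}$$

Let $F_i$ be the set of $t\in\mathbb R$ such that $\eta u_i$ vanishes almost everywhere on $(t-\ell/K,t+\ell/K)$. The complement of $F_1\cup F_2$ has measure at most $2\ell$. Hence $\|\eta v_i\|_{L^2(F_i)}\ge c_0\sqrt{\ell/2}$ for some $i$.

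Take $\nu=MK$. On $F_i$, only the tail of $\phi_\nu$ contributes to $\phi_\nu*(\eta u_i)$. Young's inequality and (5.2) therefore yield
$$c_0\sqrt{\ell/2}\le\|\eta v_i-\phi_\nu*(\eta v_i)\|+C\int_{|x|\ge M\ell}|\phi|\,dx+Ce^{4\sqrt{MK}}\lambda^{-1/2}.$$
Since $\nu\ge M$, we can fix $M$, independently of $\lambda$ and $K$, so that the first two terms on the right add up to at most half the left-hand side. Then $e^{4\sqrt{MK}}\ge c\lambda^{1/2}$, which gives the claim. ∎

Finally, the weights in Section 3 cannot in general be made much smoother. The Hölder exponent in Theorem 3.1 cannot be raised to one, and the Gevrey order in Theorem 3.3 cannot be lowered.

**Proposition 5.3.** *Let $\mathcal R=\mathcal R_b$ with weights $b_i\ge0$. Assume either (D) and weights of bounded variation, or (E) and weights of Gevrey order less than two. Then for every $\alpha>0$ there is a target whose optimal control is not perfectly switching.*

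*Proof.* We first find $p=S^*z$ such that $p_j=0$ for $j>2$, while $p_1=b_1+1$ and $p_2=b_2+1$ on a common set $B$ of positive measure.

In the first case, the weights are differentiable almost everywhere. They therefore agree with $C^1$ functions outside a set of arbitrarily small measure [10, Theorem 3.1.16], and we apply (4.1) after multiplying by a cutoff. In the second case, we apply Proposition 5.1 to $\eta(b_i+1)$, where $\eta$ is a cutoff of Gevrey order $\frac32$ that equals one on an interval.

Now choose a measurable $u$ satisfying (3.1) with $u_1=u_2=1/(2\alpha)$ on $B$. It is the optimal control for the target $Su+z$. ∎

For $b=0$, this shows that under (D) or (E) the original problem (P) loses perfect switching for some target, however large $\alpha$ is.

## 6 Conclusion

Convexity is compatible with perfect switching for all targets, and an arbitrarily small weighted $L^1$ term suffices to obtain it. Whether finitely many switches can also be guaranteed depends on the position of the actuators. With remote observation they can, at a rate in the norm of the target that is optimal in a one-dimensional example. With direct observation, no convex addition to (P) achieves this without fixing the schedule.

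The number of switches remains open for geometries satisfying neither (R) nor (D), for instance when the control and observation domains merely touch. Our results also concern only the time-continuous problem. The weights oscillate rapidly, and their behavior under discretization requires a separate study.
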